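# Polynomial-Time Feature Selection and Outlier Detection: Sharp Sample Exponents for Clustered Gaussian Mean Shifts under a Planted Clique Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-integer programming (MIP) can select features and detect outliers at the same time. We determine how much data it saves over polynomial-time methods. We consider Gaussian regressions with $s$ active features out of $p$, an unknown well-conditioned covariance and a polynomially bounded signal. At most a fraction $\epsilon<1/2$ of the $n$ cases are *mean-shift outliers*, which form a fixed number $m$ of clusters and affect both design and response. Under separation conditions on the coefficients and the shifts, MIP has the *robustly strong oracle property* when $n\gtrsim s\log(np)$. We give a polynomial-time procedure that has this property when $n\ge s^{\alpha}$, up to logarithmic factors. Here $\alpha=4m/(2m+1)$ if $m=1$ or $\epsilon<1/3$, and $\alpha=(2m+1)/(m+1)$ if $m\ge2$ and $\epsilon>1/3$. Under the $k$-part bipartite planted clique hypothesis neither exponent can be lowered, provided $p\approx s^D$ with $D>2$ and the bound on the condition number is a large enough constant. In this setting a single cluster of outliers places the computational threshold at $s^{4/3}$. For uncorrelated features we prove an unconditional low-degree lower bound with the same exponents.

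## 1 Introduction

High-dimensional regressions often contain both irrelevant features and cases that do not follow the model. Each problem can hide the other, which motivates *simultaneous feature selection and outlier detection* (SFSOD). Insolia et al. (2020) formulated SFSOD as a *mixed-integer program* with two $L_0$ constraints. They studied when its solution equals the estimator that knows the active features and the outliers in advance. In their experiments it was generally more accurate than fast heuristics, and much slower. This leaves open whether exact optimization is needed, or whether a better fast method could do as well.

We answer this question for outliers that form $m$ clusters, each a shifted copy of the clean Gaussian population. The case $m=1$ is the contamination scheme of their simulations. Larger $m$ describes, for instance, a few unrecorded batches with their own offsets. The exponents of $s$ in the sample size are as follows.

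| Contamination | MIP | Polynomial time |
|---|---|---|
| $m=1$, $\epsilon<1/2$ | $1$ | $4/3$ |
| $m\ge2$, $\epsilon<1/3$ | $1$ | $4m/(2m+1)=8/5,\ 12/7,\dots$ |
| $m\ge2$, $1/3<\epsilon<1/2$ | $1$ | $(2m+1)/(m+1)=5/3,\ 7/4,\dots$ |

The upper bounds hold for the model and separation conditions of Section 3.1. The matching lower bounds for the last column assume a planted clique hypothesis, $p\approx s^D$ with $D>2$, and a large enough constant bound on the condition number.

Two conclusions follow. Under that hypothesis, MIP saves a polynomial factor in sample size over every fast method, already for one cluster. On the other hand, the quadratic barrier known for arbitrary outliers can be broken for every fixed number of clusters. Both exponents, and the jump at $\epsilon=1/3$, come from an interpolation problem for the score function of an M-estimator.

Section 2 reviews earlier work. Section 3 presents the model, the procedure and the results, and Section 4 contains final remarks. Proofs are in the Supplementary Material.

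## 2 Background

Giving each case its own shift parameter turns outlier detection into feature selection (She and Owen 2011). An $L_0$ constraint on the shifts yields least trimmed squares (Rousseeuw 1984). Alfons et al. (2013) combined trimming with the Lasso, and Insolia et al. (2020) combined it with best subset selection (Bertsimas et al. 2016).

If only responses are contaminated, convex methods work with nearly linear sample size in $s$ (Dalalyan and Thompson 2019). Diakonikolas et al. (2026) study the attainable accuracy with clean covariates. If a constant fraction of a Gaussian design is also contaminated, the polynomial-time guarantees known to us need order $s^2$ cases (Balakrishnan et al. 2017; Liu et al. 2020; Liu and Novikov 2024). They allow arbitrary outliers, at a small contamination rate. In that generality the exponent 2 is supported by statistical query bounds (Diakonikolas et al. 2017; Liu and Novikov 2024) and by reductions (Brennan and Bresler 2020). Mean shifts are known to permit consistent location estimation (Cai and Jin 2010; Kotekal and Gao 2025; Diakonikolas et al. 2025). We know of no earlier result that determines how the computational threshold depends on the number of outlier clusters.

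Our reduction starts from the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3). We need it only with polynomial slack.

**Hypothesis 1.** Let $K,B,s,p\to\infty$ be polynomially related, with $K\le(KB)^{1/2-\zeta}$ and $s\le p^{1/2-\zeta}$ for a fixed $\zeta>0$. Under $H_0$ we observe a $KB\times p$ matrix of independent fair bits. Under $H_1$, one row in each of $K$ consecutive blocks of $B$ rows and a set of $s$ columns are chosen uniformly and independently, and the entries in their intersection are set to 1. For every randomized polynomial-time test, the acceptance probabilities under $H_0$ and $H_1$ differ by $o(1)$.

Several of our tools are borrowed. The procedure uses the semidefinite relaxation of d'Aspremont et al. (2007), hard thresholding with enlarged sparsity (Jain et al. 2014), Fourier estimation of a null variance (Cai and Jin 2010), and forward–backward selection (Zhang 2011). The lower bounds use hidden-direction distributions (Diakonikolas et al. 2017), Gaussianization of bits (Ma and Wu 2015), Bernoulli rotations (Brennan and Bresler 2020), and the low-degree method (Kunisky et al. 2019). The main new ingredients are the matching interpolation results in Lemmas A.1 and A.3, and a search over score functions that exploits the first of them.

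## 3 Proposed methodology

### 3.1 Model and MIP formulation

Fix $m\ge1$, $\epsilon\in(0,1/2)$ and $\kappa\ge1$, and write $L=\log(np)$. Case $i$ has an unknown, nonrandom label $c_i\in\{0,\dots,m\}$, and
$$
x_i=\mu+a_{c_i}+g_i,\qquad y_i=\beta_0+x_i^T\beta+\phi_{c_i}+e_i. \tag{1}
$$
The $g_i\sim N(0,\Sigma)$ and $e_i\sim N(0,\sigma^2)$ are all independent. Label 0 marks the clean cases, so $a_0=0$ and $\phi_0=0$. The other shifts $a_c\in\mathbb R^p$ and $\phi_c\in\mathbb R$ are arbitrary. All parameters are unknown.

Let $S$ be the support of $\beta$, let $M=\{i:c_i\ne0\}$, and put $p_0=|S|$ and $n_0=|M|$. The class $\mathcal P$ consists of the models with
$$
p_0\le s,\qquad n_0\le\epsilon n,\qquad I\preceq\Sigma\preceq\kappa I,\qquad \|\beta\|_2\le np\,\sigma .
$$
The last condition only bounds a number of iterations.

The MIP of Insolia et al. (2020), with squared loss and no ridge constraint, is
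$$
\min_{b_0,b,\psi}\ \|y-b_0\mathbf 1-Xb-\psi\|_2^2\quad\text{s.t.}\quad\|b\|_0\le k_p,\quad\|\psi\|_0\le k_n. \tag{2}
$$

**Definition 1 (Robustly strong oracle property).** A procedure has this property over a class if, with probability tending to one uniformly over the class, it returns $S$, $M$, and the least squares fit on the features in $S$ and the cases outside $M$.

Exact recovery requires separation. Define the *leverage* of a shift by
$$
\ell(a)=\max\{a^Tv:\ \|v\|_0\le2s,\ v^T\Sigma v\le1\}.
$$
The subclass $\mathcal P_{\rm sep}(\Lambda_\beta,\Lambda_\phi)\subset\mathcal P$ is defined by
$$
|\beta_j|\ge\Lambda_\beta\,\sigma\sqrt{L/n}\quad(j\in S),\qquad
|\phi_{c_i}|\ge\Lambda_\phi\,\sigma\max\{\sqrt{\log n},\ \ell(a_{c_i})\}\quad(i\in M). \tag{3}
$$
Finally, put
$$
q=\begin{cases}2m-1&\text{if } m=1\text{ or }\epsilon<1/3,\\ 2m&\text{otherwise,}\end{cases}
\qquad\alpha=\frac{2q+2}{q+2}. \tag{4}
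$$

### 3.2 A polynomial-time procedure

The procedure is given $s,m,\epsilon$ and $\kappa$. Set
$$
k=s+\lceil256\kappa^3s\rceil,\qquad J=\lceil24\kappa L\rceil,\qquad R=6\sqrt{\kappa L}.
$$
Let $\mathcal H_k$ keep the $k$ largest entries of a vector in absolute value. Let $\mathcal F$ be the set of real trigonometric polynomials of degree at most $m+1$ whose sine and cosine coefficients lie in $n^{-1}\mathbb Z\cap[-n,n]$.

To *prune* a set of cases in a seminorm, link two cases when their feature vectors are within distance $R$, and retain the largest connected component.

To compute the *scale* of a vector $b$ on $N$ cases, form the residuals $r_i=y_i-x_i^Tb$. Let $d$ be the length of the shortest interval containing more than half of them, and set
$$
t=\frac{\sqrt{\log n}}{2d},\qquad
\hat\tau^2(b)=-\frac2{t^2}\log\Big|\frac1N\sum_ie^{\mathrm itr_i}\Big|. \tag{5}
$$

Assign the cases independently and uniformly to $2(m+1+2J)$ batches, grouped into two halves with equally many batches. Run steps (i) and (ii) on each half.

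**(i) Remove visible clusters.** Prune the half in $\|\cdot\|_\infty$. For $t=1,\dots,m$, compute the sample covariance $\hat V_t$ of the retained feature vectors in batch $t$. Find $W_t$ that maximizes $\langle\hat V_t,W\rangle$, to additive accuracy 1, over
$$
\mathcal W=\Big\{W\succeq0:\ \operatorname{tr}W=1,\ \sum_{j,l}|W_{jl}|\le2k\Big\}.
$$
Set batch $t$ aside, and prune the retained cases of all later batches together in the seminorm $\|x\|_{W_t}=(x^TW_tx)^{1/2}$.

**(ii) Search over score functions.** Use only retained cases. Start from $b=0$ and compute its scale $\hat\tau$ on the next batch. Repeat the following $J$ times. On a fresh batch, of size $N$ and feature mean $\bar x$, compute
$$
\hat u_f=\frac{\hat\tau}N\sum_i(x_i-\bar x)\,f\Big(\frac{y_i-x_i^Tb}{\hat\tau}\Big),\qquad
b_f=\mathcal H_k(b+\hat u_f/\kappa),\qquad f\in\mathcal F. \tag{6}
$$
On another fresh batch compute the scale of every $b_f$. Replace $(b,\hat\tau)$ by the candidate of smallest scale and that scale.

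**(iii) Flag outliers.** Use the output $(b,\hat\tau)$ of each half to compute residuals on the other half. Flag the cases farther than $2\hat\tau\sqrt{\log n}$ from the median residual.

**(iv) Select features.** Take $(b,\hat\tau)$ from the first half and put $\lambda=40\kappa\hat\tau\sqrt{L/n}$. For a feature set $T$, let $\Phi(T)$ be $\lambda^2|T|$ plus the mean squared residual of the least squares fit on $T$, with intercept, over the unflagged cases. Start from the support of $b$. Add or delete one feature whenever this lowers $\Phi$ by at least $\lambda^2/2$, for at most $n$ moves. Return the final fit.

If a step is undefined, the procedure returns zero. Since $|\mathcal F|=n^{O(m)}$, the running time is $(np)^{O(m)}$. As is customary, we describe algorithms and reductions in exact arithmetic and leave rounding implicit (see Ma and Wu 2015).

### 3.3 Theoretical results

Limits are taken as $n\to\infty$ with $m,\epsilon,\kappa$ fixed. The first result is the benchmark set by exact optimization.

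**Proposition 1 (MIP oracle property).** There is a constant $C$, depending only on $\epsilon$, with the following property. If $n\ge CsL$ and $\Lambda_\beta,\Lambda_\phi\ge C$, then (2) with $k_p=p_0$ and $k_n=n_0$ has the robustly strong oracle property over $\mathcal P_{\rm sep}(\Lambda_\beta,\Lambda_\phi)$.

Some condition on leverage is necessary here. Take one outlier with fixed $\phi$, and let its shift in an active feature tend to infinity. A vanishing change in $\beta$ fits it exactly, so (2) trims a clean case instead. For this reason we do not use the finite-sample bound of Insolia et al. (2020), which treats the separation of $\beta$ and of $\phi$ individually.

The next two propositions form the main result.

**Proposition 2 (Oracle property in polynomial time).** There are constants $C_0$ and $C$, depending only on $m,\epsilon,\kappa$, such that the following holds when $n\ge s^\alpha L^{C_0}$.

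1. Uniformly over $\mathcal P$, the output of step (ii) satisfies $\|b-\beta\|_2\le C\sigma/\sqrt{\log n}$ with probability tending to one.
2. If $\Lambda_\beta\ge C$ and $\Lambda_\phi\ge4$, the procedure has the robustly strong oracle property over $\mathcal P_{\rm sep}(\Lambda_\beta,\Lambda_\phi)$.

The first part needs no separation. Neither part needs $p_0$, $n_0$ or $\sigma$ as an input, and $\log p$ may grow like a small power of $n$.

For the lower bounds, assume $\epsilon\ne1/3$ if $m\ge2$, and fix
$$
\theta>0,\qquad1<\gamma<\alpha,\qquad D>2,\qquad s=\lceil n^{1/\gamma}\rceil,\qquad p=\lceil s^D\rceil. \tag{7}
$$
Call a sequence of priors on parameters and labels *$\theta$-separated* if it meets two requirements. First, $p_0=s$ and $\beta^T\Sigma\beta=\theta^2\sigma^2$. Second, for every fixed $\Lambda_\beta$ and $\Lambda_\phi<\theta$, it gives $\mathcal P_{\rm sep}(\Lambda_\beta,\Lambda_\phi)$ probability tending to one.

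**Proposition 3 (Optimality of the exponent).** Assume (7), $\kappa\ge1+\theta^2$ and Hypothesis 1. There is a $\theta$-separated prior under which every randomized polynomial-time algorithm, even if given $p_0$, $n_0$ and $\sigma$, fails in each of the following ways.

1. Its estimate satisfies $\|\hat\beta-\beta\|_2\ge(1-o_P(1))\|\beta\|_2$, where $\|\beta\|_2=\sigma\theta/\sqrt{1+\theta^2}$.
2. If it selects a set $\hat S$ of at most $s$ features, then $|\hat S\cap S|=o_P(s)$.
3. Its outlier set satisfies $P(\hat M=M)\to0$.

The requirements on $\Lambda_\phi$ in Propositions 1 and 2 do not depend on $\kappa$. Hence, for a large constant $\theta$, all three propositions apply to the same class. For $n\approx s^\gamma$ with $1<\gamma<\alpha$, MIP then returns the oracle while no fast method improves on $\hat\beta=0$. For $\gamma>\alpha$ a fast method returns the oracle too. For consistent estimation over $\mathcal P$, the exponent is sharp under the hypothesis for every $\kappa>1$.

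The difficulty comes from doing the two tasks at once. On the hard instances, $M$ reveals $S$ through the column means of the clean cases, and $S$ reveals $M$ through the row sums over $S$.

An informal calculation explains (4). Second moments expose shifts whose size in sparse directions exceeds about $\Omega=(s^2/n)^{1/4}$. To cancel smaller shifts, the score in (6) must nearly vanish on average over every cluster while keeping unit average slope. In the worst case this inflates the score by $\Omega^q$. The resulting noise, $\Omega^q\sqrt{s/n}$, is small when $n\gg s^\alpha$.

The last result needs no hypothesis and covers uncorrelated features at any fixed signal-to-noise ratio.

**Proposition 4 (Low-degree lower bound).** Assume (7). There is a $\theta$-separated prior with $\Sigma=I$ and a constant $c>0$ with the following property. Let $P$ be the law of the data. Let $Q$ give $y$ the same law, with $X$ standard Gaussian and independent of $y$. Then
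$$
|E_Pf-E_Qf|\le o(1)\sqrt{\operatorname{Var}_Qf}
$$
uniformly over polynomials $f$ in $X$ of degree at most $cs/n^{1/\alpha}$ whose coefficients are square-integrable functions of $y$.

## 4 Final remarks

For clustered Gaussian mean shifts, and under Hypothesis 1, the statistical value of exact optimization is a factor $s^{\alpha-1+o(1)}$ in sample size on the classes above. This factor is $s^{1/3}$ for one cluster, and its exponent tends to 1 as $m$ grows.

Our procedure is meant to locate the threshold, and its grid search is too large for routine use. We have not optimized logarithmic factors. The lower bounds leave open the case $p\le s^2$, the boundary $\epsilon=1/3$ for $m\ge2$, and the case where $\mu$ is known. The upper bound uses Gaussian integration by parts, so other designs may have other exponents.

---

# SUPPLEMENTARY MATERIAL

## Appendix A: Theoretical results

Constants $c,C$ depend only on the fixed parameters. The notation $\tilde O$ hides a factor $CL^C$ that does not depend on $C_0$. "With high probability" means with probability tending to one, uniformly over the class.

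Besides standard concentration inequalities, we use two facts (Vershynin 2018, Theorems 4.6.1 and 4.4.5, with a union bound over supports for the first).

**(F1)** Let $G$ be the sample covariance, centered or not, of between $n/2$ and $n$ independent $N(0,\Sigma)$ vectors. With high probability, $\frac12v^T\Sigma v\le v^TGv\le2v^T\Sigma v$ whenever $\|v\|_0\le cn/L$. Here $c$ is absolute.

**(F2)** A $B\times B$ matrix with independent centered entries bounded by 1 has operator norm at most $C\sqrt B$ with probability at least $1-2e^{-B}$.

### Proof of Proposition 1

We bound the joint degree of separation, and then use a union bound as in Shen et al. (2013). Constants in this proof depend only on $\epsilon$.

For $\delta_0\in\mathbb R$ and a $2s$-sparse $\delta$, put $\varrho^2=\delta_0^2+\delta^T\Sigma\delta$. Choose $\nu>0$ such that $P(|\delta_0+g_i^T\delta|<\nu\varrho)\le(1-2\epsilon)/4$ for all $(\delta_0,\delta)$. These slabs have VC dimension $O(sL)$. So with high probability each contains at most $(1-2\epsilon)n/2$ of the $g_i$. Together with (F1), this gives
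$$
cn\varrho^2\le\sum_{i\in\mathcal I}(\delta_0+g_i^T\delta)^2\le4n\varrho^2 \tag{A.1}
$$
for all such $(\delta_0,\delta)$ and all sets $\mathcal I$ of at least $(1-2\epsilon)n$ cases. Condition on a design satisfying (A.1).

Consider a feature set $T$ of size $p_0$ and a trimmed set $M'$ of size $n_0$. Put $j=|S\setminus T|$ and $t=|M\setminus M'|$. Let $\Pi'$ project onto the span of $\mathbf 1$, the columns $X_T$ and the coordinate vectors indexed by $M'$. Write $y^*=y-e$ and $\Delta=\|(I-\Pi')y^*\|_2$. Then
$$
\Delta^2=\sum_{i\notin M'}(\delta_0+g_i^T\delta+a_{c_i}^T\delta+\phi_{c_i})^2
$$
for some $\delta_0$ and some $2s$-sparse $\delta$ that equals $\beta$ on $S\setminus T$. The sum includes at least $(1-2\epsilon)n$ clean cases. Hence
$$
\Delta^2\ge cn\varrho^2\ge c\Lambda_\beta^2\sigma^2jL .
$$

If $\varrho\ge\Lambda_\phi\sigma/2$, we also have $\Delta^2\ge c\Lambda_\phi^2\sigma^2n$. Otherwise (3) gives $|a_{c_i}^T\delta|\le|\phi_{c_i}|/2$ for all $i\in M$. The triangle inequality on the $t$ retained outliers and (A.1) then give
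$$
\tfrac12\Lambda_\phi\sigma\sqrt{t\log n}\le\Delta+2\sqrt n\,\varrho\le C\Delta .
$$
In both cases, for large enough $\Lambda_\beta$ and $\Lambda_\phi$,
$$
\Delta^2\ge96\sigma^2E_{jt},\qquad E_{jt}=jL+t\log(en/t),
$$
where the second term is zero for $t=0$.

Let $\Pi$ be the projection for $(S,M)$, and let $\Pi''$ project onto the sum of the ranges of $\Pi$ and $\Pi'$. The residual sum of squares of $(T,M')$ exceeds that of $(S,M)$ by at least
$$
\Delta^2+2e^T(I-\Pi')y^*-e^T(\Pi''-\Pi)e .
$$
The last quadratic form is $\sigma^2$ times a chi-square variable with at most $j+t$ degrees of freedom. The display is therefore nonpositive with probability at most
$$
e^{-\Delta^2/(32\sigma^2)}+2^{(j+t)/2}e^{-\Delta^2/(8\sigma^2)}\le2e^{-3E_{jt}} .
$$
There are at most $e^{2E_{jt}}$ pairs $(T,M')$ with given $(j,t)$. Also $\sum_{(j,t)\ne(0,0)}e^{-E_{jt}}\to0$, because $t\log(en/t)\ge\max(t,\log n)$ for $1\le t\le n$. Thus $(S,M)$ is the unique optimal pair with high probability. Its fit is almost surely unique, with nonzero coefficients on $S$ and $M$. ∎

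### Proof of Proposition 2

Fix $\epsilon'\in(\epsilon,1/2)$, with $\epsilon'<1/3$ if $\epsilon<1/3$. The first lemma determines the exponent.

**Lemma A.1 (A score that cancels the clusters).** Let $z_0,\dots,z_m\in\mathbb R$, and let $w$ be a probability vector with $w_0\ge1-\epsilon'$. For every $h\in(0,1]$ there is a real trigonometric polynomial $F$ of degree at most $m+1$ such that
$$
\sum_cw_cF'(z_c)=1,\qquad\max_c|F(z_c)|\le Ch,\qquad\sup|F|\le Ch^{-q}.
$$

*Proof.* It suffices to make the first sum at least a positive constant, and then rescale. Translate so that $z_0=0$, reduce the nodes to $(-\pi,\pi]$, and merge equal nodes.

Let $K$ be a large constant depending on $m$. One of the $m+1$ intervals $(hK^{-j-1},hK^{-j}]$, $0\le j\le m$, contains no $|z_c|$. Write it as $(t/K,t]$, so that $ch\le t\le h$. Call a node *far* if $|z_c|>t$, and let $r$ be the number of far nodes.

*Case $2r\le q$.* Put
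$$
U(x)=\prod_{c\text{ far}}\frac{\sin^2((x-z_c)/2)}{\sin^2(z_c/2)},\qquad F=\big((1-\cos x)\,U\big)'.
$$
Then $F$ has degree at most $r+1$ and $\sup|F|\le Ct^{-2r}\le Ch^{-q}$. The nonnegative function $(1-\cos x)U$ vanishes at far nodes, so $F=0$ and $F'\ge0$ there.

On $|x|\le t/2$ we have $|(\log U)'|\le C/t$ and $|(\log U)''|\le C/t^2$, with $C$ independent of $K$. Since $U(0)=1$, it follows that $|U-1|\le C|x|/t$, $|U'|\le C/t$ and $|U''|\le C/t^2$. For $|x|\le t/K$ this gives $|F(x)|\le Ch$ and
$$
F'(x)=U\cos x+2U'\sin x+(1-\cos x)U''=1+O(1/K)\ge\tfrac12 .
$$
Hence $\sum_cw_cF'(z_c)\ge w_0/2$.

*Case $2r>q$.* Now $q=2m-1$, and $z_1,\dots,z_m$ are distinct and far. For $j\ge1$ put
$$
F_j(x)=\sin\frac x2\,\sin\frac{x-z_j}2\prod_{c\ne0,j}\sin^2\frac{x-z_c}2,\qquad
\rho_j=\prod_{c\ne0,j}\frac{\sin^2((z_j-z_c)/2)}{\sin^2(z_c/2)} .
$$
The trigonometric polynomial $F_j$ has degree $m$, is bounded by 1 and vanishes at all nodes. Moreover,
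$$
|F_j'(0)|\ge ct^{2m-1},\qquad\sum_cw_cF_j'(z_c)=(w_0-\rho_jw_j)F_j'(0).
$$
So $F_j/F_j'(0)$ works if $w_0-\rho_jw_j$ is at least a positive constant. For $m=1$ this quantity is at least $1-2\epsilon'$.

For $m\ge2$ we have $\epsilon'<1/3$. Let $u_+>0$ and $-u_-<0$ represent the two nodes adjacent to 0 on the circle, so that $u_++u_-<2\pi$. Index their weights and factors by $\pm$. Let $\Psi(x)$ be the product of $|\sin(z_c/2)/\sin((x-z_c)/2)|$ over the other nonzero nodes. It is log-convex, hence convex, on $[-u_-,u_+]$, and $\Psi(0)=1$. Since $\sin x/x$ decreases on $(0,\pi)$,
$$
\rho_\pm^{-1/2}=\Psi(\pm u_\pm)\frac{\sin(u_\mp/2)}{\sin((u_++u_-)/2)}\ge\Psi(\pm u_\pm)\frac{u_\mp}{u_++u_-}.
$$
Convexity gives $\rho_+^{-1/2}+\rho_-^{-1/2}\ge1$. Therefore
$$
\min_\pm\sqrt{\rho_\pm w_\pm}\le\sqrt{w_+}+\sqrt{w_-}\le\sqrt{2\epsilon'} .
$$
One of the two neighbors thus has $w_0-\rho_jw_j\ge1-3\epsilon'>0$. ∎

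Write $\mathcal E(b)=(b-\beta)^T\Sigma(b-\beta)$ and $\eta=1/(4\kappa)$. The next lemma is a version of the argument of Jain et al. (2014).

**Lemma A.2 (One thresholding step).** Let $b$ be $k$-sparse, $\delta=\beta-b$ and $\mathcal E=\mathcal E(b)$. Suppose $|v^T(\hat u-\Sigma\delta)|\le\omega$ for all $2k$-sparse unit vectors $v$. Then $b^+=\mathcal H_k(b+\hat u/\kappa)$ satisfies
$$
\mathcal E(b^+)\le(1-\eta)\mathcal E+5\omega\sqrt{\mathcal E}+4\omega^2 .
$$

*Proof.* The vector $b^+$ minimizes $\Xi(b')=-2\hat u^T(b'-b)+\kappa\|b'-b\|_2^2$ over $k$-sparse vectors. Note that $\|\delta\|_2^2\le\mathcal E$ and $\|\Sigma\delta\|_2^2\le\kappa\mathcal E$.

If $b+\eta\delta$ has more than $k-s$ nonzero entries outside $S$, delete the $s$ smallest of them. In either case we obtain a $k$-sparse vector $b'=b+\eta\delta-r$ with
$$
\|r\|_2\le\sqrt{s/(k-s)}\,\|\delta\|_2\le\eta\sqrt{\mathcal E}/(4\sqrt\kappa).
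$$
Consequently,
$$
\Xi(b^+)\le\Xi(b')\le-2\eta\mathcal E+\tfrac12\eta\mathcal E+\tfrac52\eta\omega\sqrt{\mathcal E}+\tfrac{25}{16}\kappa\eta^2\mathcal E\le-\eta\mathcal E+\omega\sqrt{\mathcal E}.
$$
Also $\Xi(b^+)\le\Xi(b)=0$, which implies $\|b^+-b\|_2\le2\sqrt{\mathcal E}+2\omega$. Substitute both bounds into $\mathcal E(b^+)\le\mathcal E+\Xi(b^+)+2\omega\|b^+-b\|_2$. ∎

We now follow the procedure.

**Batches.** For a label set $\mathcal C\ni0$, let $\pi^{\mathcal C}$ be the label distribution among all cases with labels in $\mathcal C$. By Hoeffding's inequality, with high probability every batch restricted to every such $\mathcal C$ has at least $cn/L$ cases and label proportions $\pi^{\mathcal C}+\tilde O(n^{-1/2})$. Its clean proportion is then at least $1-\epsilon'$. Condition on such an assignment. The batches are now independent.

**Step (i).** Let $V_{\mathcal C}$ be the covariance of $a_c$ under $\pi^{\mathcal C}$. Let $W(t,\mathcal C)$ be the matrix that the procedure would compute from the cases of batch $t$ with labels in $\mathcal C$. It has trace one and is independent of later batches.

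Apply Gaussian concentration and a union bound over cases, rounds and the $2^m$ label sets. With high probability $\|g_i\|_\infty\le R/2$ for all $i$, and $\|g_i\|_{W(t,\mathcal C)}\le R/2$ for all $i$ in batches after $t$. By induction, each pruning links all cases with the same label. It therefore retains whole label classes, including the clean majority.

Let $\mathcal C_0\supseteq\dots\supseteq\mathcal C_m$ be the successive sets of retained labels. A retained label is joined to label 0 by at most $m$ links between labels, so
$$
\|a_c\|_\infty\le2mR\quad(c\in\mathcal C_0),\qquad\|a_c\|_{W_t}\le2mR\quad(c\in\mathcal C_t). \tag{A.2}
$$

Consider any $\mathcal C$ that obeys the first bound. Expand the sample covariance of a batch restricted to $\mathcal C$ into its Gaussian, cross and shift parts. With high probability these are within $\tilde O(n^{-1/2})$, entrywise, of $\Sigma$, $0$ and $V_{\mathcal C}$. A union bound over $\mathcal C$ gives
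$$
\sup_{W\in\mathcal W}|\langle\hat V_t-V_{\mathcal C_{t-1}},W\rangle|\le\kappa+\tilde O(s/\sqrt n).
$$
If $\mathcal C_t=\mathcal C_{t-1}$ for some $t$, then (A.2) and the choice of $W_t$ show that $\sup_{\mathcal W}\langle V_{\mathcal C_t},W\rangle=\tilde O(1+s/\sqrt n)$. Moreover $V_{\mathcal C_m}\preceq2V_{\mathcal C_t}$, since $\mathcal C_m$ carries at least half the mass. If there is no such $t$, then $\mathcal C_m=\{0\}$ and $V_{\mathcal C_m}=0$.

The set $\mathcal W$ contains $vv^T$ for every $2k$-sparse unit vector $v$. Thus $\mathcal C=\mathcal C_m$ satisfies
$$
\max_{c\in\mathcal C}\|a_c\|_\infty\le2mR,\qquad v^TV_{\mathcal C}v\le\Omega^2\quad\text{for all such }v, \tag{A.3}
$$
for a deterministic $\Omega\ge1$ with $\Omega^2=\tilde O(1+s/\sqrt n)$. Enlarging $\Omega$, we may assume that (A.3) implies the same bound, with $2\Omega^2$, for the label proportions of each batch.

**Step (ii): scales.** Fix a set $\mathcal C$ satisfying (A.3), and analyze step (ii) on the cases with labels in $\mathcal C$. A union bound over label sets will then cover $\mathcal C_m$.

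For fixed $b$ and $\delta=\beta-b$, the residuals are $r_i=\bar r_{c_i}+\xi_i$, where
$$
\bar r_c=\beta_0+\mu^T\delta+a_c^T\delta+\phi_c,\qquad\xi_i=g_i^T\delta+e_i\sim N(0,\tau^2),\qquad\tau^2=\sigma^2+\mathcal E(b).
$$
For any fixed $C'$, the following two statements hold on a batch with probability at least $1-e^{-C'L}$.

- The fraction of residuals in every interval is within $\tilde O(n^{-1/2})$ of its expectation. This is the Dvoretzky–Kiefer–Wolfowitz inequality, applied to each label.
- Uniformly over $|t|\tau\le n$, the average in (5) is within $\tilde O(n^{-1/2})$ of its expectation. This follows for each label from Hoeffding's inequality on a grid and a Lipschitz bound.

An interval of length $\tau$ has probability below $0.4$ under each label. An interval of length $C\tau$ contains more than half of the residuals. So $\tau\le d\le C\tau$, and the frequency in (5) satisfies $c\log n\le t^2\tau^2\le(\log n)/4$.

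At such frequencies the expectation has modulus between $(1-2\epsilon')e^{-t^2\tau^2/2}$ and $e^{-t^2\tau^2/2}$. This is at least $cn^{-1/8}$, which dominates the sampling error. Hence
$$
\hat\tau^2(b)=\big(1+O(1/\log n)\big)\big(\sigma^2+\mathcal E(b)\big). \tag{A.4}
$$
Candidates are independent of the batch that evaluates them. For large $C'$, (A.4) thus holds with high probability for all candidates in all iterations.

**Step (ii): a good candidate.** Condition on the current $(b,\hat\tau)$, with $\hat\tau/\tau\in[1/2,2]$. Let $w_c$ be the label proportions of the fresh batch, and put $d_c=a_c-\sum_{c'}w_{c'}a_{c'}$. Apply Lemma A.1 with $z_c=\bar r_c/\hat\tau$ and $h=1/(\Omega L)$.

Multiply the frequency-$j$ coefficients of $F$ by $\exp(j^2\tau^2/(2\hat\tau^2))$. This gives a trigonometric polynomial $f$ with $Ef(z+\xi_i/\hat\tau)=F(z)$ and $\sup|f|\le Ch^{-q}$. Gaussian integration by parts yields
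$$
\hat\tau\,E\big[g_if(z_c+\xi_i/\hat\tau)\big]=F'(z_c)\,\Sigma\delta .
$$
Now $x_i-\bar x=d_{c_i}+g_i-\bar g$, with $\|d_c\|_\infty=\tilde O(1)$. Sub-Gaussian concentration in each coordinate shows that, with probability at least $1-Ce^{-L}$,
$$
\Big\|\hat u_f-\Sigma\delta-\hat\tau\sum_cw_cF(z_c)d_c\Big\|_\infty=\tau\,\tilde O(h^{-q}n^{-1/2}). \tag{A.5}
$$
The sample size condition gives
$$
h^{-q}\sqrt{s/n}=\tilde O\Big(\sqrt{s/n}+(s^\alpha/n)^{(q+2)/4}\Big)=\tilde O(L^{-C_0/2}). \tag{A.6}
$$
For large $C_0$, the coefficients of $f$ therefore lie in $[-n,n]$. Rounding $f$ into $\mathcal F$ changes each coordinate of $\hat u_f$ by $\tau\tilde O(1/n)$, which preserves (A.5).

For a $2k$-sparse unit vector $v$, the Cauchy–Schwarz inequality and (A.3) give
$$
\Big|\sum_cw_cF(z_c)\,v^Td_c\Big|\le Ch\Omega=C/L .
$$
By (A.5) and (A.6), Lemma A.2 applies to some $f\in\mathcal F$ with $\omega=C\tau/L$. By (A.4), the selected candidate then satisfies, for large $n$,
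$$
\mathcal E(b_{\rm new})\le(1-\eta/2)\,\mathcal E(b)+C\sigma^2/\log n .
$$
Since $\mathcal E(0)\le\kappa\sigma^2e^{2L}$ and $(1-\eta/2)^J\le e^{-3L}$, the final iterate has $\mathcal E(b)\le C\sigma^2/\log n$. The failure probabilities over the $J$ iterations sum to $o(1)$. This proves part 1, and shows that $\hat\tau/\sigma\to1$.

**Step (iii).** The vector $b$ is independent of the other half. On that half, with high probability, $\max_i|\xi_i|\le\tau\sqrt{2\log n}$ and the median residual is $\bar r_0+O(\sigma)$.

Splitting $\delta$ into a bounded number of $2s$-sparse pieces gives $|a_c^T\delta|\le C\ell(a_c)\|\delta\|_2=o(|\phi_c|)$ for every outlier label. Clean residuals are thus within $(\sqrt2+o(1))\sigma\sqrt{\log n}$ of the median. Outlying residuals are at least $(4-\sqrt2-o(1))\sigma\sqrt{\log n}$ away from it. Exactly $M$ is flagged.

**Step (iv).** Let $G$ be the centered sample covariance of the clean features, and let $\beta^\circ$ be the oracle estimate. Let $\mathcal Q(b)$ be the mean squared residual on the clean cases, minimized over the intercept. With $\Delta=b-\beta^\circ$,
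$$
\mathcal Q(b)-\mathcal Q(\beta^\circ)=\Delta^TG\Delta-2z^T\Delta,
$$
where $z$ is the sample covariance between the features and the oracle residuals. In particular $z_S=0$.

Given a design satisfying (F1), the coordinates of $z$ and $\beta^\circ-\beta$ are centered Gaussian with variance at most $4\kappa\sigma^2/n$. With high probability they are all bounded by $\lambda_0=4\sigma\sqrt{\kappa L/n}$, and $8\sqrt\kappa\lambda_0\le\lambda\le C\lambda_0$.

For $|T|+s\le cn/L$, (F1) gives
$$
\Phi(T)-\mathcal Q(\beta^\circ)\ge(\lambda^2-2\lambda_0^2)|T|\ge\lambda^2|T|/2 .
$$
At the starting set the left side is $o(\sigma^2)$, by part 1. Each move changes $|T|$ by one and lowers $\Phi$ by at least $\lambda^2/2$. By induction all visited sets have size $o(n/L)$, and the search stops after $o(n)$ moves.

Let $b$ now be the fit on the final set $T$, and put $u=G\Delta-z$, so that $u_T=0$. We bound the coordinates in three groups.

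- Adding $l\notin T$ lowers $\mathcal Q$ by at least $u_l^2/G_{ll}$. Hence $|u_l|\le\sqrt{3\kappa}\lambda$.
- Deleting $l\in T$ raises $\mathcal Q$ by at most $G_{ll}b_l^2$. Hence $|b_l|\ge\lambda/(2\sqrt\kappa)\ge4\lambda_0$.
- For large $\Lambda_\beta$, every $l\in S$ has $|\beta_l^\circ|\ge4\sqrt{3\kappa}\lambda$.

It follows that
$$
\tfrac12\|\Delta\|_2^2\le\Delta^TG\Delta=\sum_{l\in S\setminus T}u_l\Delta_l+\sum_{l\in T\setminus S}z_l\Delta_l\le\tfrac14\|\Delta\|_2^2 .
$$
Thus $b=\beta^\circ$ and $T=S$. ∎

### Proof of Proposition 3

We first construct clusters for which the exponent of Lemma A.1 is attained.

**Lemma A.3 (Least favorable clusters).** Assume $\epsilon\ne1/3$ if $m\ge2$. There are nodes $z_0=0,z_1,\dots,z_m$, positive weights $w_c$ summing to one, and real numbers $A_c$, such that $w_0>1-\epsilon$, $A_0\notin\{0,A_1,\dots,A_m\}$, and
$$
\sum_cw_c\{G'(z_c)+A_cG(z_c)\}=0 \tag{A.7}
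$$
for every polynomial $G$ of degree at most $q$.

*Proof.* Take distinct nodes and put $Z(z)=\prod_c(z-z_c)$. Let $N$ be a polynomial of degree $2m-q$ that is positive at the nodes. Set
$$
w_c\propto\frac{N(z_c)}{Z'(z_c)^2},\qquad A_c=\frac{N'(z_c)}{N(z_c)}-2\sum_{c'\ne c}\frac1{z_c-z_{c'}} .
$$
The left side of (A.7) is proportional to the sum of the residues of $GN/Z^2$. This sum is zero, because the function is $O(|z|^{-2})$ at infinity.

If $q=2m-1$, take $z_1=-1$, $z_c=cK$ for $c\ge2$, and $N(z)=z+1+t$. As $K\to\infty$,
$$
\frac{w_1}{w_0}\to\frac t{1+t},\qquad A_0\to\frac1{1+t}-2,\qquad A_1\to\frac1t+2,
$$
while $w_c/w_0\to0$ and $A_c\to0$ for $c\ge2$. A small $t>0$ and then a large $K$ give the claim.

If $q=2m$, then $m\ge2$ and $\epsilon>1/3$. Take $z_1=-1$, $z_2=1+t$, $z_c=cK$ for $c\ge3$, and $N=1$. As $K\to\infty$,
$$
\frac{w_1}{w_0}\to\frac{(1+t)^2}{(2+t)^2},\qquad\frac{w_2}{w_0}\to\frac1{(2+t)^2},\qquad A_0\to-\frac{2t}{1+t},
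$$
while $w_c/w_0\to0$ and $A_c\to0$ for $c\ge3$. For small $t>0$, the limits of $w_0$, $A_1$ and $A_2$ are close to $2/3$, $3$ and $-3$. This again gives the claim. ∎

**The prior.** Put $h=n^{-1/(4q+4)}$. Let $S$ be a uniform set of $s$ features and $v=\mathbf 1_S/\sqrt s$. For each case independently, draw $c\sim w$, $\xi\sim N(0,1)$ and $\tilde g\sim N(0,I)$, and set
$$
y=hz_c+\xi,\qquad U=\xi+A_c/h,\qquad x=\tilde g+\theta Uv. \tag{A.8}
$$
Given $S$ and the labels, this is model (1) with $g=\tilde g+\theta\xi v$, $e=\xi-g^T\beta$, $\beta_0=-\mu^T\beta$, and
$$
\Sigma=I+\theta^2vv^T,\qquad\beta=\frac{\theta v}{1+\theta^2},\qquad\sigma^2=\frac1{1+\theta^2},\qquad\mu=\frac{\theta A_0}hv,
$$
$$
a_c=\frac{\theta(A_c-A_0)}hv,\qquad\phi_c=hz_c-a_c^T\beta .
$$
Here $\ell(a_c)=\|a_c\|_2/\sqrt{1+\theta^2}$. For $c\ne0$ it follows that $|\phi_c|/(\sigma\ell(a_c))\to\theta$ and $|\phi_c|\asymp1/h$. The nonzero coefficients have order $s^{-1/2}\gg\sqrt{L/n}$. Also $n_0\le\epsilon n$ with high probability. So the prior is $\theta$-separated.

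Although $U$ has order $1/h$, its conditional mean given $y$ is small. With $G(z)=\exp(yhz-h^2z^2/2)$, Bayes' formula gives
$$
E[U\mid y]=\frac{\sum_cw_c\{G'(z_c)+A_cG(z_c)\}}{h\sum_cw_cG(z_c)} .
$$
The denominator is at least $hw_0$. By (A.7), we may subtract from $G$ its Taylor polynomial of degree $q$ in the numerator. The remainder and its derivative are $O(h^{q+1}e^{C|y|})$ at the nodes. Therefore
$$
|E[U\mid y]|\le Ch^qe^{C|y|}. \tag{A.9}
$$

**The reduction.** Fix $0<\zeta<1/(2\gamma)-1/(2\alpha)$. Take $K=\lceil n^{1/2-\zeta}\rceil+1$ and $B=\lceil n^{1/2+\zeta}\rceil$. Hypothesis 1 applies to $(K,B,s,p)$, and $KB\ge n+B$. We turn its bit matrix into $KB$ cases.

Let $\nu=1/\log n$, and let $\varphi_\nu$ be the $N(\nu,1)$ density. Replace each 1 by a draw from $\varphi_\nu$. Replace each 0 by a draw from the density proportional to $(2\varphi_0-\varphi_\nu)_+$, using rejection sampling from $\varphi_0$. Since $\int(\varphi_\nu-2\varphi_0)_+\le e^{-c\log^2n}$, the total variation error below is $o(1)$ over all entries together.

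Up to this error, each $B\times p$ block $Y$ is standard Gaussian under $H_0$. Under $H_1$, the vector $\nu\sqrt s\,v^T$ is added to one uniformly chosen row $j^*$ of each block.

For each block, independently of the input, draw $y_1,\dots,y_B$ from the marginal law in (A.8). For $i,j\le B$, draw $U_{ij}$ independently from the law of $U$ given $y=y_i$. Given the responses, each $U_{ij}$ is within $C/h$ of its mean. With high probability all responses are $O(\sqrt{\log n})$. Then (A.9) and (F2) show that, in all blocks,
$$
\|(U_{ij})\|_{\rm op}\le n^{o(1)}Bh^q+C\sqrt B/h\le n^{1/(2\alpha)+\zeta+o(1)}=o(\nu\sqrt s).
$$
So $\Gamma=\theta(U_{ij})/(\nu\sqrt s)$ has norm at most one in every block with high probability. If this fails, answer $H_0$. Otherwise output the responses and the feature rows
$$
X=\Gamma Y+(I-\Gamma\Gamma^T)^{1/2}Y',
$$
where $Y'$ is a fresh standard Gaussian matrix.

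Under $H_0$, $X$ is standard Gaussian and independent of the responses. Under $H_1$, its $i$-th row is $\theta U_{ij^*}v^T$ plus independent standard Gaussian noise. The pairs $(y_i,U_{ij^*})$ are independent copies of $(y,U)$. Thus under $H_1$ the output is within $o(1)$ in total variation of $KB$ cases from (A.8).

**From recovery to testing.** Suppose that, along a subsequence, a polynomial-time algorithm finds a unit vector $\hat v$ with $|\hat v^Tv|\ge c$ with probability at least $c$. Run it on the first $n$ cases, once for each possible value of $n_0$. Answer $H_1$ if $|x_i^T\hat v|\ge\log n$ for some run and one of the last $B$ cases.

Under $H_0$ these polynomially many statistics are standard normal, so the test accepts with probability $o(1)$. Under $H_1$, one of the last $B$ cases is clean with high probability. Since $A_0\ne0$, its statistic has order $1/h$, with high probability, for a successful run. This contradicts Hypothesis 1. Hence $\hat v^Tv=o_P(1)$ for every polynomial-time algorithm.

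Taking $\hat v$ proportional to $\hat\beta$ proves part 1. Taking it proportional to $\mathbf 1_{\hat S}$ proves part 2.

For part 3, note that with high probability the mean of the clean feature vectors is $\theta A_0v/h+O(\sqrt{L/n})$ in each coordinate. Its $s$ largest absolute entries then identify $S$. So recovering $M$ would recover $v$. ∎

### Proof of Proposition 4

Put $\rho=\theta/\sqrt{1+\theta^2}$. Keep $v$, $y$ and $U$ as in (A.8), but set
$$
x=(I-vv^T)\tilde g+\big(\rho U+\sqrt{1-\rho^2}\,v^T\tilde g\big)v .
$$
This is model (1) with $\Sigma=I$, $\beta=\rho v$, $\sigma^2=1-\rho^2$, $a_c=\rho(A_c-A_0)v/h$ and $\phi_c=hz_c-a_c^T\beta$. Since $\ell(a_c)=\|a_c\|_2$, the prior is $\theta$-separated as before.

Let $H_j$ be the orthonormal Hermite polynomials. Given $v$, the component of degree $j$ in $x$ of the likelihood ratio of one case is
$$
\rho^jE[H_j(U)\mid y]\,H_j(v^Tx).
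$$
Put $\lambda_j=\rho^{2j}E\big(E[H_j(U)\mid y]^2\big)$. By (A.9), $\lambda_1\le Ch^{2q}$. The translation formula for Hermite polynomials gives $EH_j(\xi+u)^2\le(1+u^2)^j$, so $\lambda_j\le(C/h^2)^j$.

Now $nh^{2q}=\sqrt n/h^2=n^{1/\alpha}$. Hence $t_0=c'n^{-1/\alpha}$, with $c'$ small, satisfies $n\sum_{j\ge1}\lambda_jt_0^j\le1$. The coefficient $\Theta_j$ of $t^j$ in $(1+\sum_{l\ge1}\lambda_lt^l)^n$ is therefore at most $e\,t_0^{-j}$.

Let $v'$ be an independent copy of $v$. Recall that $E_Q[H_j(v^Tx)H_l(v'^Tx)]=\mathbf 1\{j=l\}(v^Tv')^j$. The components of degrees $1,\dots,d$ of the full likelihood ratio thus have total squared norm
$$
\sum_{j=1}^d\Theta_j\,E(v^Tv')^j .
$$
The overlap $s\,v^Tv'$ is hypergeometric, and its $r$-th factorial moment is at most $(s^2/p)^r\le1$. Its $j$-th moment is then at most $j^j$. For $d\le st_0/2$, the sum is bounded by
$$
e\sum_{j=1}^d\Big(\frac j{st_0}\Big)^j\le\frac{4e}{st_0}\to0 .
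$$
The component of degree zero equals 1, because $y$ has the same law under $P$ and $Q$. The Cauchy–Schwarz inequality completes the proof. ∎
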